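# Sharp and Second-Order Robustness Bounds for Online Duality-Driven Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices in a micro-grid must be scheduled before their future costs are known. Online Duality-Driven Optimization (ODDO), due to Schoot Uiterkamp, Gerards and Hurink, does this with a prediction of the optimal Lagrange multipliers. Its robustness theorem bounds the loss to first order in the prediction error, and requires under-predictions, increasing costs, scalar decisions and submodular constraints. We first sharpen this bound and extend it to arbitrary predictions, non-monotone costs and arbitrary polytopes. We then give modified decision rules whose loss is *quadratic* in the error, provided that the costs are smooth and strongly convex and all binding constraints are priced. For scalar decisions under submodular constraints, one of these rules attains the minimax loss exactly. Quadratic bounds also hold for vector decisions with nonseparable stage costs, over every polytope. They fail for every online algorithm if binding constraints may be unpriced or nonlinear.

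## 1 Introduction

### 1.1 Scheduling with predicted prices

A neighborhood battery is steered one time interval at a time. Each decision restricts the later ones, whose costs depend on consumption that has not yet been observed. Production planning with a shared warehouse has the same structure.

The ODDO-framework [1] avoids forecasting these costs. It predicts the optimal Lagrange multipliers, which assign a price to every decision. Each stage responds optimally to its own price, as far as future feasibility permits. The value of the method therefore depends on how much is lost when the prices are wrong.

### 1.2 Existing guarantees

The closest result is Theorem 1 of [1], a paper that generalizes online valley filling for electric vehicles [2]. The theorem concerns increasing, strictly convex costs $f^t$ of scalar decisions over a submodular base polyhedron. If every multiplier is under-predicted, it bounds the loss of ODDO by

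$$\sum_t f^t\big((\nabla f^t)^{-1}(\hat\nu_t)\big)-\sum_t f^t\big((\nabla f^t)^{-1}(\nu^*_t)\big), \tag{1}$$

where $\hat\nu\ge\nu^*$ are the predicted and optimal prices. This bound is of first order in $\hat\nu-\nu^*$. Its authors ask about vector decisions and nonseparable costs, and doubt that their argument extends beyond submodular constraints.

Dual predictions have since been studied in other models. An et al. [3] use them for budget constraints under stochastic and adversarial arrivals, assuming that a void action is always available. Coester et al. [4] obtain guarantees linear in the error for laminar set cover and metrical task systems.

In model predictive control, Lin et al. [5] bound the loss under sufficiently small forecast errors and assumptions on the active constraints. Their bound has a first-order leading term. A quadratic dependence on model errors is known for unconstrained linear-quadratic control [6]. Over base polyhedra, predictions have been used to accelerate offline minimization [7]. We know of no earlier second-order guarantee for the problem of [1].

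### 1.3 Our contribution

Let $T$ be the number of stages.

1. **Arbitrary predictions.** Theorem 1 bounds the loss of unmodified ODDO for every prediction and every polytope, without monotone costs. It implies (1).
2. **The exact minimax loss.** Suppose that the costs are $\alpha$-strongly convex and $\beta$-smooth, and that all binding constraints are priced. If each price is wrong by at most $\epsilon$, the minimax loss for scalar decisions over base polyhedra is
$$\frac{(T-1)\epsilon^2}{2\alpha}+\frac{\beta(T-1)^2\epsilon^2}{2\alpha^2}. \tag{2}$$
It is attained without knowing $\alpha$, $\beta$ or $\epsilon$ (Theorems 2 and 5). ODDO itself can have a first-order loss on such instances.
3. **Vector decisions.** Theorem 3 gives a quadratic bound for nonseparable stage costs over base polyhedra. It is stated in the total price error, with no further dependence on $T$.
4. **Arbitrary linear constraints.** Theorem 4 gives a quadratic bound over every polytope.

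None of these bounds needs small errors, unique multipliers or strict complementarity.

Several ingredients are classical. We use conformal decompositions [8] as in proximity theory [9], and our constant $\kappa$ is a variant of the circuit imbalance [10]. Algorithm 1 is a form of model predictive control; a predicted cost-to-go also drives the task-system algorithm of [4]. Algorithms 2 and 3 combine active-set identification [11] with rent-or-buy accounting [12] and doubling [13], respectively.

Section 2 describes the problem and the algorithms, and Section 3 proves the upper bounds. Section 4 contains lower bounds and applications. Sections 5 and 6 discuss limitations and conclude.

## 2 The framework

### 2.1 Problem formulation

Stage $t\in\{1,\dots,T\}$ has a decision $x^t\in\mathbb R^{N^t}$ and a strictly convex, continuously differentiable cost $f^t$. We consider

$$\text{P}:\quad \min\ f(x):=\sum_t f^t(x^t)\quad\text{s.t.}\quad Ax\le b,\quad A'x=b',\quad x^t\in\mathcal C^t\ \text{ for all }t.$$

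Each $\mathcal C^t$ is a polyhedron, and if it is unbounded we assume that $f^t$ is strongly convex. The feasible set $Q$ is a nonempty polytope, known in advance. The function $f^t$ is revealed just before $x^t$ must be fixed. The *regret* of an online solution $\hat x\in Q$ is $R:=f(\hat x)-f(x^*)$, where $x^*$ is optimal for P.

We number the coordinates $x_1,\dots,x_n$ in stage order. Stages are *scalar* if all $N^t=1$. Costs are *regular* if each $f^t$ is $\alpha$-strongly convex and has a $\beta$-Lipschitz gradient on $\mathcal C^t$, in the Euclidean norm, where $0<\alpha\le\beta$.

Write $x(S):=\sum_{i\in S}x_i$, and let $\chi_i$ be the $i$th unit vector. For a submodular function $r$ with $r(\emptyset)=0$, the *base polyhedron* $\mathcal B(r)$ consists of all $x$ with $x(S)\le r(S)$ for every $S$, with equality for the ground set. A set is *tight* at $x$ if its inequality holds with equality. We use two standard facts.

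**(B1)** [15, Section 4.8] If $x,z\in\mathcal B(r)$ and $z_i>x_i$, there is a $j$ with $z_j<x_j$ such that $x+\delta(\chi_i-\chi_j)$ and $z-\delta(\chi_i-\chi_j)$ lie in $\mathcal B(r)$ for all small $\delta>0$.

**(B2)** [14, Section 3.2] A point $x\in\mathcal B(r)$ minimizes $c\cdot x$ if and only if every set $\{i:c_i\le\theta\}$, $\theta\in\mathbb R$, is tight at $x$.

The exchange in (B1) preserves the midpoint of the two points. Hence (B1) also holds within every face of $\mathcal B(r)$.

### 2.2 Lagrangian duality and prices

Let the row vectors $(\mu^*,\lambda^*)$ be any Karush–Kuhn–Tucker multipliers of $Ax\le b$ and $A'x=b'$, and let $(\hat\mu,\hat\lambda)$ be their prediction. The *prices* and their error are

$$\nu^*:=-\mu^*A-\lambda^*A',\qquad \hat\nu:=-\hat\mu A-\hat\lambda A',\qquad e:=\hat\nu-\nu^*.$$

The *target* of stage $t$ is the local Lagrangian solution

$$y^t:=\arg\min\{f^t(u)-\hat\nu^t\cdot u: u\in\mathcal C^t\}.$$

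It is available at stage $t$, and replacing $\hat\nu$ by $\nu^*$ turns it into $(x^*)^t$. Put $\eta:=\|y-x^*\|_1$. For regular costs, adding the optimality conditions of $y^t$ and $(x^*)^t$ gives $\alpha\|y^t-(x^*)^t\|_2\le\|e^t\|_2$. Thus

$$\eta\le\|e\|_*/\alpha,\qquad\text{where }\|e\|_*:=\sum_t\sqrt{N^t}\,\|e^t\|_2. \tag{3}$$

We have $\|e\|_*\ge\|e\|_1$, with equality for scalar stages.

The constraints $x^t\in\mathcal C^t$ carry no price. We measure their influence by

$$\rho:=\|\nabla f(x^*)-\nu^*\|_\infty .$$

We say that *all binding constraints are priced* if $\rho=0$. This holds when each $(x^*)^t$ is interior to $\mathcal C^t$, and in particular when all constraints are dualized.

### 2.3 Solution approaches

Suppose that $\hat x_1,\dots,\hat x_{i-1}$ have been fixed. For a face $F$ of $Q$, the values still available to coordinate $i$ form the interval

$$I_i(F):=\{x_i: x\in F,\ x_j=\hat x_j\text{ for }j<i\}.$$

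*Clipping* a vector $w$ into a nonempty face $F$ means choosing, for $i=1,\dots,n$, the point of $I_i(F)$ nearest to $w_i$.

ODDO minimizes $f^t(u)-\hat\nu^t\cdot u$ over the decisions that have a feasible continuation. For scalar stages, it therefore clips $y$ into $Q$. In doing so, it ignores the cost of leaving a constraint with a positive multiplier slack. The following rules account for this cost.

**Algorithm 1 (look-ahead; scalar stages).** At stage $t$, minimize $f^t(x_t)+\sum_{s>t}\hat\nu_sx_s$ over the points of $Q$ that agree with the earlier decisions. Let $\hat x_t$ be coordinate $t$ of a minimizer.

The other two rules compute $y^t$ at the start of stage $t$ and then fix the coordinates of that stage one by one. Both have a parameter $L>0$.

**Algorithm 2 (credits; $Q=\mathcal B(r)$).** Let $\theta_1<\dots<\theta_\ell$ be the distinct entries of $\hat\nu$. For $k<\ell$, give the set $S_k:=\{i:\hat\nu_i\le\theta_k\}$ an initial credit $\gamma_k:=\theta_{k+1}-\theta_k$. A set is *enforced* while its credit is positive. Let $F$ denote the face on which all currently enforced sets are tight. For $i=1,\dots,n$:

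1. Start at $u=y_i$.
2. While $u>\max I_i(F)$, decrease $u$ at unit speed. Meanwhile, take credit at rate $L$ from the largest enforced set not containing $i$, if one exists.
3. While $u<\min I_i(F)$, increase $u$ at unit speed. Meanwhile, take credit at rate $L$ from the smallest enforced set containing $i$, if one exists.
4. Set $\hat x_i:=u$.

The initial face is nonempty by (B2). Since $F$ only grows, the movement never changes direction and ends in $I_i(F)$. Jumping from one event to the next requires fewer than $2n$ interval computations in total.

The last rule uses a constant $\kappa\ge2$ of $Q$, defined in Section 3.1; any upper bound on it may be used instead. We assume $\hat\mu\ge0$, as replacing negative entries by zero only reduces the multiplier error.

**Algorithm 3 (thresholds; any polytope).** The *levels* are $0$ and the numbers $(2\kappa)^k$, $k\in\mathbb Z$. Put

$$F(\tau):=\{x\in Q:(Ax)_j=b_j\text{ whenever }\hat\mu_j>L\tau\}.$$

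A level $\tau$ is *admissible* at coordinate $i$ if $I_i(F(\tau))$ is nonempty and its point $u$ nearest to $y_i$ satisfies

$$\sum_{j<i}|\hat x_j-y_j|+|u-y_i|\le\tau.$$

Starting from $\tau_0=0$, choose the least admissible level $\tau_i\ge\tau_{i-1}$ and let $\hat x_i$ be the corresponding point $u$.

Such a level exists. All large levels are admissible, and $F(\tau)=F(0)$ for small $\tau$. So if arbitrarily small positive levels are admissible, then $0$ is admissible too.

### 2.4 Two illustrative examples

First, consider the base polyhedron

$$Q=\{x\in[-1,1]^4:\ x_1+x_2+x_3+x_4=0,\ \ x_3+x_4\le0\}$$

with $f^t(u)=u^2/2+c_tu$ and $c=(3,3,2,2)$. Then $x^*=0$ and $\nu^*=c$. Under-predict the equality multiplier by $\epsilon\le1/3$, so that every target is $\epsilon$.

ODDO returns $(\epsilon,\epsilon,\epsilon,-3\epsilon)$, with regret $2\epsilon+6\epsilon^2$. Algorithm 1 returns $(\epsilon,-\epsilon,\epsilon,-\epsilon)$, with regret $2\epsilon^2$. A second-order bound thus requires a change of rule, even under the hypotheses of (1).

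Second, take stage vectors $(p_t,q_t)$ with costs $p_t^2/2+(q_t+2p_t)^2/2$. Impose $p_1=q_T=0$, $q_t+p_{t+1}=0$ for $t<T$, and sufficiently wide bounds. This is again a base polyhedron, and all optimal multipliers vanish.

Predict $-\epsilon$ for the multiplier of $q_1+p_2=0$ and zero for the others. ODDO chooses $q_t=2^{t-1}\epsilon$ for $t<T$, so its regret grows exponentially with $T$. For Algorithm 2, Theorem 3 gives regret $O(\epsilon^2)$ uniformly in $T$.

## 3 Robustness against prediction errors

### 3.1 ODDO with arbitrary predictions

A deviation in one coordinate may force deviations in later ones. The next definition describes how.

**Definition 1.** Let $G$ be a finite set of nonzero vectors whose first nonzero entry is $\pm1$. The position of that entry is the *leading index*. We call $G$ a *direction set* of $Q$ if, for all $x,z\in Q$, we can write $z-x=\sum_k\omega_kg^{(k)}$ with $\omega_k>0$ and $g^{(k)}\in G$ such that

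- (i) each nonzero entry of $g^{(k)}$ has the sign of the corresponding entry of $z-x$;
- (ii) $z-\delta g^{(k)}\in Q$ for all small $\delta>0$.

We fix a direction set and put $\kappa:=\max\{2,\max_{g\in G}\|g\|_1\}$.

For scalar stages, let $Q_s$ be the projection of $Q$ onto coordinate $s$. For $\sigma=\pm1$, define

$$\Gamma_t^\sigma:=\max\Big\{\sum_{s>t}g_s\nabla f^s(\xi_s):\ g\in G\text{ has leading index }t,\ g_t=\sigma,\ \xi_s\in Q_s\Big\},$$

with $\max\emptyset=-\infty$. Write $a^+:=\max\{a,0\}$.

**Theorem 1.** *Let the stages be scalar. Let $J_t$ be the interval between $x_t^*$ and $y_t$, and let $\sigma_t$ be the sign of $y_t-x_t^*$. For every prediction, ODDO satisfies*

$$R\le\sum_{t:\,y_t\ne x_t^*}\ \int_{J_t}\big(\sigma_t\nabla f^t(\xi)+\Gamma_t^{\sigma_t}\big)^+\,d\xi .$$

The proof rests on two lemmas. Lemma 1 supplies direction sets. Lemma 2 charges each direction to the target error at its leading index, which shows that clipping errors do not compound.

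**Lemma 1.** *Every polytope has a direction set. For a base polyhedron, the vectors $\chi_i-\chi_j$ with $i\ne j$ form one, so $\kappa=2$. If $Q$ has an integer constraint matrix with all subdeterminants at most $K\ge1$ in absolute value, one can take $\kappa\le\max\{2,nK\}$.*

The proof is in Appendix A.1.

**Lemma 2.** *Let $z$ be obtained by clipping $w$ into a face $F$. Let $x\in F$, and decompose $z-x$ as in Definition 1. Let $\Omega_i$ be the total weight of the directions with leading index $i$. If $\Omega_i>0$, then $z_i$ lies between $x_i$ and $w_i$, and $\Omega_i\le|z_i-x_i|$. Moreover,*

$$\|z-w\|_1\le(\kappa-1)\|x-w\|_1. \tag{4}$$

*Proof.* Write $F$ as the set of maximizers of a linear function $c$ over $Q$. By (ii), each $c\cdot g^{(k)}$ is nonnegative. Their weighted sum is $c\cdot(z-x)=0$, so all of them vanish. Thus $z-\delta g^{(k)}\in F$ for small $\delta>0$.

Suppose that $g^{(k)}$ has leading index $i$ and leading entry $+1$; the other sign is symmetric. By (i), $z_i>x_i$. The point $z-\delta g^{(k)}$ shows that a value below $z_i$ was available when coordinate $i$ was clipped. Hence $w_i\ge z_i$. The inequality $\Omega_i\le|z_i-x_i|$ follows from (i).

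Let $J:=\{i:\Omega_i>0\}$ and $\Omega:=\sum_i\Omega_i$. Then $\Omega\le\sum_{i\in J}|z_i-x_i|\le\|x-w\|_1$, and $\|z-x\|_1\le\kappa\Omega$. For $i\in J$ we have $|z_i-w_i|=|x_i-w_i|-|z_i-x_i|$. Using the triangle inequality outside $J$, we get

$$\|z-w\|_1\le\|x-w\|_1+\|z-x\|_1-2\sum_{i\in J}|z_i-x_i|\le\|x-w\|_1+(\kappa-2)\Omega,$$

which gives (4). ∎

*Proof of Theorem 1.* Apply Lemma 2 with $F=Q$, $w=y$ and $x=x^*$. Let $\phi_t$ be the average of $\nabla f^t$ between $x_t^*$ and $\hat x_t$, or its value there if they coincide. Then $\phi_t=\nabla f^t(\xi_t)$ for some $\xi_t\in Q_t$. Every direction in the decomposition with leading index $t$ has leading entry $\sigma_t$. Therefore

$$R=\sum_k\omega_k\,\phi\cdot g^{(k)}\le\sum_{t:\,\Omega_t>0}\Omega_t\big(\sigma_t\phi_t+\Gamma_t^{\sigma_t}\big)\le\sum_{t:\,\Omega_t>0}|\hat x_t-x_t^*|\big(\sigma_t\phi_t+\Gamma_t^{\sigma_t}\big)^+.$$

By Jensen's inequality, term $t$ is at most the integral of $(\sigma_t\nabla f^t+\Gamma_t^{\sigma_t})^+$ over the interval between $x_t^*$ and $\hat x_t$. By Lemma 2, this interval lies in $J_t$. ∎

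**Corollary 1.** *Let $Q$ be a base polyhedron and let the stages be scalar. For $t<T$, let $\underline g_t$ and $\bar g_t$ be the minimum and maximum of $\nabla f^s(\xi)$ over $s>t$ and $\xi\in Q_s$. For every prediction, ODDO satisfies*

$$R\le\sum_{t<T:\,y_t>x_t^*}\int_{x_t^*}^{y_t}\big(\nabla f^t(\xi)-\underline g_t\big)^+d\xi+\sum_{t<T:\,y_t<x_t^*}\int_{y_t}^{x_t^*}\big(\bar g_t-\nabla f^t(\xi)\big)^+d\xi. \tag{5}$$

*Under the hypotheses of [1, Theorem 1], the right-hand side is at most (1).*

*Proof.* For the directions $\chi_i-\chi_j$, we have $\Gamma_t^{+1}=-\underline g_t$ and $\Gamma_t^{-1}=\bar g_t$, and no direction has leading index $T$. This gives (5).

Under the hypotheses of [1], we have $y\ge x^*$ and $\underline g_t\ge0$. So the bound is at most $\sum_{t<T}(f^t(y_t)-f^t(x_t^*))$. The points $x_t^*$ and $y_t$ are the projections onto $\mathcal C^t$ of $(\nabla f^t)^{-1}(\nu_t^*)\le(\nabla f^t)^{-1}(\hat\nu_t)$. They either coincide or both lie between these two numbers. Since $f^t$ is increasing, the comparison with (1) holds term by term. ∎

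### 3.2 The optimal second-order bound

**Theorem 2.** *Let $Q$ be a base polyhedron, with scalar stages and regular costs. For $t<T$, put $\epsilon_t:=\max_{s>t}|\hat\nu_s-\nabla f^s(x_s^*)|$. Algorithm 1 satisfies*

$$R\le\frac1{2\alpha}\sum_{t<T}\epsilon_t^2+\frac{\beta}{2\alpha^2}\Big(\sum_{t<T}\epsilon_t\Big)^2.$$

*In particular, if $\rho=0$ and $\|e\|_\infty\le\epsilon$, the regret is at most (2).*

We need to know how a cheapest continuation reacts to the current decision. Fix a face $F$ of a base polyhedron and values of the first $i-1$ coordinates. For $u\in I_i(F)$, let $Z(u)$ be the set of points of $F$ with these values and with $i$th coordinate $u$. For $c\in\mathbb R^n$, define the convex function

$$V_c(u):=\min\Big\{\sum_{j>i}c_jz_j:z\in Z(u)\Big\}.$$

**Lemma 3.** *Let $u,v\in I_i(F)$.*

*(a) If $z$ attains $V_c(v)$, then some $z'$ attains $V_c(u)$ and satisfies $\sum_{j>i}|z'_j-z_j|=|u-v|$.*

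*(b) The function $V_{c'}-V_c$ is Lipschitz with constant $\max_{j>i}|c'_j-c_j|$.*

Part (a) is a proximity property of a kind familiar from discrete convex analysis [15]. Both parts are proved in Appendix A.2.

*Proof of Theorem 2.* Translate so that $x^*=0$, and put $\epsilon_T:=0$. Let $c:=\nabla f(0)$ and $D_t(u):=f^t(u)-f^t(0)-c_tu$. By optimality, $0$ minimizes $c\cdot x$ over $Q$.

*Step 1: splitting the regret.* We construct points $z^{(0)}=0,z^{(1)},\dots,z^{(T)}=\hat x$. The point $z^{(t)}$ minimizes $c\cdot z$ among the points of $Q$ that agree with $\hat x$ up to stage $t$.

At stage $t$, write $u:=\hat x_t$, $v:=z_t^{(t-1)}$ and $d_t:=|u-v|$. Lemma 3(a), with $F=Q$, provides $z^{(t)}$ with $\sum_{s>t}|z_s^{(t)}-z_s^{(t-1)}|=d_t$. Define

$$m_0:=0,\qquad m_t:=m_{t-1}-|v|+d_t.$$

By induction, $m_t\ge\sum_{s>t}|z_s^{(t)}|$. In particular $m_{t-1}\ge|v|$, and so $m_t\ge d_t$.

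The convex function $H(\xi):=c_t\xi+V_c(\xi)$ is minimized at $v$, and $H(u)-H(v)=c\cdot(z^{(t)}-z^{(t-1)})$. Hence

$$R=\sum_tR_t,\qquad R_t:=D_t(u)+H(u)-H(v).$$

*Step 2: one stage.* We claim that some $\pi_t\ge0$ satisfies

$$R_t\le\frac{\epsilon_t^2}{2\alpha}+\beta\pi_t\Big(\frac{\pi_t}2+d_t\Big),\qquad m_t\le m_{t-1}+\frac{\epsilon_t}\alpha-\pi_t. \tag{6}$$

If $u=v$, take $\pi_t=|u|$. Now let $u<v$, and take $\pi_t:=u+\epsilon_t/\alpha$.

Algorithm 1 chooses $u$ to minimize $D_t+H+(V_{\hat\nu}-V_c)$. Compare $u$ with $u+\theta d_t$ for $\theta\in(0,1)$. Convexity of $H$ and Lemma 3(b) give

$$0\le D_t(u+\theta d_t)-D_t(u)+\theta\big(H(v)-H(u)\big)+\theta\epsilon_td_t.$$

Dividing by $\theta$ and letting $\theta\downarrow0$, we obtain

$$0\le H(u)-H(v)\le\big(D_t'(u)+\epsilon_t\big)d_t. \tag{7}$$

There are two cases.

- If $u\le0$, then $-\epsilon_t\le D_t'(u)\le\alpha u$. Thus $\pi_t\ge0$ and $D_t'(u)+\epsilon_t\le\alpha\pi_t\le\beta\pi_t$. Strong convexity gives $D_t(u)\le D_t'(u)u-\alpha u^2/2\le\epsilon_t|u|-\alpha u^2/2\le\epsilon_t^2/(2\alpha)$.
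- If $u>0$, then $D_t'(u)+\epsilon_t\le\beta u+\epsilon_t\le\beta\pi_t$, and $D_t(u)\le\beta u^2/2\le\beta\pi_t^2/2$.

In both cases, (7) yields the first inequality of (6). The second holds because $d_t-|v|\le d_t-v=-u$. The case $u>v$ is the mirror image, with $\pi_t:=-u+\epsilon_t/\alpha$.

*Step 3: summation.* Put $E:=\sum_t\epsilon_t/\alpha$ and $\Pi_t:=\sum_{s\le t}\pi_s$. By (6), $d_t\le m_t\le E-\Pi_t$. Since $\pi_t(\Pi_t-\pi_t/2)=(\Pi_t^2-\Pi_{t-1}^2)/2$, we get

$$\sum_t\pi_t\Big(\frac{\pi_t}2+d_t\Big)\le E\,\Pi_T-\frac{\Pi_T^2}2\le\frac{E^2}2.$$

Summing the first inequality of (6) completes the proof. ∎

The prediction enters only in Step 2. It may therefore be revised at every stage, with $\epsilon_t$ measured for the prediction used at stage $t$.

### 3.3 Vector decisions and nonseparable stage costs

In Theorem 2, a single bad price can contribute to every $\epsilon_t$. The next result counts each price error once, and allows stages of any dimension.

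**Theorem 3.** *Let $Q$ be a base polyhedron and let the costs be regular. With $\Delta:=2\eta+2\|e\|_1/L$, Algorithm 2 satisfies*

$$\|\hat x-x^*\|_1\le\Delta,\qquad R\le\rho\Delta+(L+\beta/4)\Delta^2.$$

*In particular, for every $L\in[\alpha,\beta]$,*

$$R\le\frac{4\rho}{\alpha}\|e\|_*+\frac{20\beta}{\alpha^2}\|e\|_*^2. \tag{8}$$

Call a set $S_k$ *false* if it is not tight at $x^*$. Lemma 4 shows that false sets have little credit. Lemma 5 shows that they pay for all deviation from the targets beyond $\eta$.

**Lemma 4.** *The initial credits of the false sets sum to at most $\|e\|_1$.*

*Proof.* By complementary slackness, $\nu^*\cdot(x-x^*)=\mu^*(b-Ax)\ge0$ for $x\in Q$. By (B2), every set $\{i:\nu_i^*\le\theta\}$ is therefore tight at $x^*$.

Let $S_k$ be false and $\theta\in[\theta_k,\theta_{k+1})$. Then $S_k=\{i:\hat\nu_i\le\theta\}$ differs from $\{i:\nu_i^*\le\theta\}$, so $\theta$ lies between $\hat\nu_i$ and $\nu_i^*$ for some $i$. The set of all such $\theta$ has measure at most $\|e\|_1$. ∎

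**Lemma 5.** *Algorithm 2 satisfies $\|\hat x-y\|_1\le\eta+2\|e\|_1/L$.*

*Proof.* At any moment, let $F^*$ be the face on which all enforced sets that are not false are tight. This face contains $F$ and $x^*$, and it only grows.

Starting with $z^{(0)}=x^*$, we construct after coordinate $i$ a point $z^{(i)}\in F^*$ that agrees with $\hat x$ up to $i$. Put $v:=z_i^{(i-1)}$. Lemma 3(a), applied to $F^*$ with $c=0$, gives such a point with

$$\|z^{(i)}-y\|_1-\|z^{(i-1)}-y\|_1\le|\hat x_i-y_i|+|\hat x_i-v|-|v-y_i|. \tag{9}$$

The right-hand side vanishes if $\hat x_i$ lies between $v$ and $y_i$. Otherwise it is at most $2|\hat x_i-y_i|$, and we claim that false sets lose credit $L|\hat x_i-y_i|$ at this coordinate.

Suppose that $\hat x_i<\min\{v,y_i\}$, and consider a moment at which $u$ is still decreasing. The endpoint $\max I_i(F)$ never decreases, and it stays below $u$ until $u$ reaches $\hat x_i$. So at this moment $\max I_i(F)\le\hat x_i<v$. Let $p\in F$ agree with $\hat x$ before $i$ and have $p_i=\max I_i(F)$.

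Apply (B1) in $F^*$ to $p$ and $z^{(i-1)}$. It gives an index $j>i$ and a point $p':=p+\delta(\chi_i-\chi_j)\in F^*$. By the choice of $p$, we have $p'\notin F$. Hence some enforced set contains $j$ but not $i$.

The enforced sets form a chain, so the largest one not containing $i$ exists and contains $j$. It is slack at $p'\in F^*$ and is therefore false. This is the set being charged, which proves the claim in this case.

If $\hat x_i>\max\{v,y_i\}$, take $p_i=\min I_i(F)$ instead. Then (B1) gives $p':=p-\delta(\chi_i-\chi_j)\in F^*\setminus F$. The smallest enforced set containing $i$ exists and omits $j$, so it is false for the same reason.

Now sum (9) over $i$, and use Lemma 4 and $z^{(n)}=\hat x$. ∎

*Proof of Theorem 3.* Put $h:=\hat x-x^*$. Lemma 5 gives $\|h\|_1\le\Delta$. The entries of $h$ sum to zero, so $|h(S)|\le\Delta/2$ for every $S$, and $\|h\|_2^2\le\Delta^2/2$. For the same reason,

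$$\hat\nu\cdot h=\sum_k\gamma_k\big(x^*(S_k)-\hat x(S_k)\big).$$

Sets that remain enforced are tight at $\hat x$, so their terms are nonpositive. The other sets have lost all their credit, which totals at most $L\|\hat x-y\|_1\le L\Delta$. Thus $\hat\nu\cdot h\le L\Delta^2/2$. By smoothness,

$$R\le\nabla f(x^*)\cdot h+\frac\beta2\|h\|_2^2\le\hat\nu\cdot h+(\rho+\|e\|_\infty)\Delta+\frac\beta4\Delta^2.$$

Since $\|e\|_\infty\le L\Delta/2$, the general bound follows. For $L\in[\alpha,\beta]$, inequality (3) gives $\Delta\le4\|e\|_*/\alpha$, and hence (8). ∎

### 3.4 Arbitrary linear constraints

Let $\|A\|:=\max_i\sum_j|A_{ji}|$ and $\epsilon_\mu:=\|\hat\mu-\mu^*\|_\infty$.

**Theorem 4.** *Let $Q$ be any polytope and let the costs be regular. With $\Delta:=5\kappa^2\eta+2\kappa\epsilon_\mu/L$, Algorithm 3 satisfies*

$$\|\hat x-x^*\|_1\le\Delta,\qquad R\le\rho\Delta+\big(2L\|A\|+\beta/2\big)\Delta^2.$$

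By (3), the regret is thus at most quadratic in the multiplier error whenever $\rho=0$.

*Proof.* Let $\tau$ be the least level that is at least $\max\{2\kappa\eta,\epsilon_\mu/L\}$. It is at most $2\kappa$ times this maximum, so $\tau+\eta\le\Delta$. If $\hat\mu_j>L\tau$, then $\mu_j^*>0$. Hence $x^*\in F(\tau)$.

We show that the algorithm never exceeds level $\tau$. Let $i$ be the first coordinate with $\tau_i\ge\tau$, if there is one. All earlier coordinates use levels at most $\tau/(2\kappa)$, so

$$d:=\sum_{j<i}|\hat x_j-y_j|\le\tau/(2\kappa).$$

The faces are nested, so the decisions before $i$ extend to a point of $F(\tau)$. Let $z$ be obtained by clipping $w:=(\hat x_1,\dots,\hat x_{i-1},y_i,\dots,y_n)$ into $F(\tau)$. Then $z$ agrees with $\hat x$ before $i$. Applying (4) with $x=x^*$ gives

$$\|z-y\|_1\le(\kappa-1)(d+\eta)+d\le\kappa d+\kappa\eta\le\tau.$$

By induction on $j\ge i$, level $\tau$ is admissible at $j$, and the algorithm chooses $\tau_j=\tau$ and $\hat x_j=z_j$.

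Consequently $\hat x\in F(\tau)$ and $\|\hat x-y\|_1\le\tau$. So $h:=\hat x-x^*$ satisfies $\|h\|_1\le\Delta$.

In the sum $\nu^*\cdot h=-\sum_j\mu_j^*(Ah)_j$, rows with $\hat\mu_j>L\tau$ contribute nothing, because they are tight at both points. All other rows have $\mu_j^*\le2L\tau$. Thus $\nu^*\cdot h\le2L\|A\|\Delta^2$. Smoothness gives $R\le\nu^*\cdot h+\rho\Delta+\beta\Delta^2/2$, as required. ∎

## 4 Worst-case evaluation

### 4.1 Lower bounds

The following bounds hold for every online algorithm, even one that knows the size of the error. For randomized algorithms, $R$ denotes the expected regret.

**Theorem 5.** *Let the stages be scalar, with $T\ge2$, and let all predicted multipliers be zero.*

*(a) Let $Q$ be any base polyhedron of dimension $T-1$, and let $0<\alpha\le\beta$. For every sufficiently small $\epsilon>0$, some regular instance with $\rho=0$ and all $|e_t|=\epsilon$ has regret at least (2). After scaling $Q$, this holds for any given $\epsilon$.*

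*(b) For every $\epsilon>0$, some instance over a base polyhedron with all $|e_t|=\epsilon$ has regret at least any prescribed fraction below $1$ of the bound (5). There are also such instances with $\alpha=\beta=1$, $\eta=(T-1)\epsilon$, arbitrarily large $\rho$, and $R\ge\rho\eta$.*

*(c) Let $k\ge1$ be an integer, and replace the linear constraints by the convex constraint $x_1+x_2^{2k}\le0$, with $T=2$. An algorithm that is optimal under exact predictions has $R\ge\frac14\epsilon_\mu^{1/k}$ on regular instances with arbitrarily small $\epsilon_\mu>0$ and non-binding sets $\mathcal C^t$.*

*Proof.* In (a) and (b) we use two instances, indexed by a sign, that differ only in $f^T$. The last decision is determined by the earlier ones, so $\hat x$ has the same distribution in both. It suffices to bound the average of the two regrets.

(a) Translate $Q$ so that $0$ is in its relative interior. For small $\epsilon$, it contains $\pm v$, where $v:=\frac\epsilon\alpha(1,\dots,1,1-T)$. Take

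$$f^t(u)=\frac\alpha2u^2\quad(t<T),\qquad f^T(u)=\pm\epsilon u+\frac\beta2(u\mp v_T)^2.$$

Every entry of $\nabla f(\pm v)$ equals $\pm\epsilon$. So $x^*=\pm v$, and only the equality constraint needs a nonzero multiplier. The regret is $q(\hat x\mp v)$, where $q(h):=\frac\alpha2\sum_{t<T}h_t^2+\frac\beta2h_T^2$. Its average over the sign is $q(\hat x)+q(v)$, and $q(v)$ equals (2).

(b) Let $E:=(T-1)\epsilon$, $\gamma\in(0,1]$ and $M\ge2\epsilon+E$. Dualize only $\sum_tx_t=0$, and take $\mathcal C^t=[-2\epsilon,2\epsilon]$ for $t<T$ and $\mathcal C^T=[-E,E]$. The costs are

$$f^t(u)=u^2/2\quad(t<T),\qquad f^T(u)=\pm Mu+\gamma u^2/2.$$

Then $x^*=\pm(\epsilon,\dots,\epsilon,-E)$ and all optimal prices are $\pm\epsilon$. Also $\eta=E$ and $\rho=M-\gamma E-\epsilon$. The average cost of any fixed point is nonnegative, so the average regret is at least

$$-f(x^*)=ME-E\epsilon/2-\gamma E^2/2\ \ge\ \rho\eta.$$

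In both instances, the bound (5) equals $ME-E\epsilon/2+\gamma E^2$. Let $\gamma\downarrow0$ for the first statement. Take $\gamma=1$ and $M$ large for the second.

(c) Take $\mathcal C^t=[-2,2]$, $f^1(u)=u^2/2$ and $f^2(u)=(u-p)^2/2$, with $0\le p\le1/2$. For $p=0$ the prediction is exact, which forces $\hat x_1=0$. The first stage looks the same for all $p$, so $\hat x=0$ always.

The feasible point $(-p^{2k},p)$ shows that $f(x^*)\le p^{4k}/2$. Hence $R\ge p^2/4$ and $|x_1^*|\le p^{2k}$. For $p>0$, the optimality conditions give $0<\mu^*=-x_1^*\le p^{2k}$. ∎

By part (a), Theorem 2 is exactly minimax optimal. In those instances $\|e\|_1=T\epsilon$, so $R\ge\beta\|e\|_1^2/(8\alpha^2)$. The quadratic term of (8) is thus optimal up to an absolute constant. Part (b) shows that (5) is sharp and that the terms in $\rho$ cannot be dropped.

### 4.2 Battery scheduling and inventory management

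The battery problem of [1] has costs $(p^t+x_t)^2$ over a base polyhedron, so $\alpha=\beta=2$. Corollary 1 applies without the condition, needed in [1], that the net load stays nonnegative at full discharge. If the optimal levels $p^t+x_t^*$ are predicted within $\delta$, Algorithm 1 loses at most $T(T-1)\delta^2$.

The inventory problem of [1] has vector decisions and is not covered by (1). Up to signs and unit rows, its constraint matrix is the incidence matrix of two laminar families: the factories, and the initial segments of the horizon. Such matrices are totally unimodular [16, Chapter 41]. With regular production costs in place of linear ones, Theorem 4 applies with $\kappa\le n$.

## 5 Discussion

### 5.1 What must be predicted

A purely quadratic bound requires $\rho=0$. If a charging-rate limit binds, its multiplier must therefore be included in the prediction, which [1] does not ask for. Algorithms 1 and 2 still use only $n$ prices, but these prices may be harder to predict. Theorem 5(b) shows that no algorithm can dispense with this information.

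### 5.2 Problem structure

The second-order bounds need regular costs, whereas Theorem 1 does not. For large errors, the first-order bound may also be the smaller one. Theorem 5(c) rules out an extension to all the convex constraints admitted in [1], even with a smaller fixed exponent. We do not know whether the factor $\kappa^4$ in the regret bound of Theorem 4 is necessary.

## 6 Conclusions

With scalar decisions, ODDO is robust to prediction errors of either sign over every polytope, but its loss can be of first order. Accounting for the cost of slack constraints reduces the loss to second order when costs are regular and all binding constraints are priced. This holds for vector decisions and arbitrary linear constraints. For scalar decisions under submodular constraints, a linear look-ahead achieves the best possible worst-case loss.

## A Proofs

### A.1 Proof of Lemma 1

Write $Q=\{x:\tilde Ax\le\tilde b\}$ and fix $x,z\in Q$. Consider the cone of vectors $g$ that satisfy sign condition (i) and have $(\tilde Ag)_j\ge0$ for every row $j$ tight at $z$. This cone is pointed and polyhedral, it contains $z-x$, and all its elements satisfy (ii). Only finitely many such cones occur. Their normalized extreme rays therefore form a direction set.

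An extreme ray is determined by $n-1$ independent equations, whose rows come from $\tilde A$ or the identity matrix. In the integer case, Cramer's rule gives an integer generator with entries at most $K$ in absolute value. Normalizing its first nonzero entry does not increase its norm, so $\|g\|_1\le nK$.

Now let $Q$ be a base polyhedron. Let $\mathcal K$ be the cone generated by those vectors $\chi_i-\chi_j$ that satisfy (i) and (ii). Among the points of $Q\cap(x+\mathcal K)$ lying coordinatewise between $x$ and $z$, choose $x'$ nearest to $z$ in the $\ell_1$ norm.

If $x'\ne z$, then $z_i>x_i'$ for some $i$, since the coordinate sums agree. Applying (B1) to $x'$ and $z$ gives a generator $\chi_i-\chi_j$ of $\mathcal K$ along which $x'$ can move closer to $z$. This is a contradiction, so $z-x\in\mathcal K$. ∎

### A.2 Proof of Lemma 3

(a) Among the points attaining $V_c(u)$, choose $z'$ nearest to $z$ in the $\ell_1$ norm. Let $u\ge v$, and suppose that $z_j'>z_j$ for some $j>i$. By (B1), there is a $k$ with $z_k'<z_k$, necessarily $k>i$, such that for small $\delta>0$

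$$z+\delta(\chi_j-\chi_k)\in Z(v),\qquad z'-\delta(\chi_j-\chi_k)\in Z(u).$$

The two changes in cost are opposite, and both are nonnegative by optimality. So both vanish, and the second point contradicts the choice of $z'$.

Hence $z_j'\le z_j$ for all $j>i$, and equality of the coordinate sums gives the claim. For $u<v$, the same argument with $z$ and $z'$ interchanged in (B1) gives $z_j'\ge z_j$ for all $j>i$.

(b) Put $c(\theta):=c+\theta(c'-c)$. Both $V_{c(\theta)}(u)$ and $V_{c(\theta)}(v)$ are continuous and piecewise linear in $\theta$. Wherever both are differentiable, their difference has derivative

$$\sum_{j>i}(c_j'-c_j)(z_j'-z_j),$$

for any respective minimizers $z'$ and $z$. Choosing these as in (a) bounds the absolute value of the derivative by $|u-v|\max_{j>i}|c_j'-c_j|$. Integrating over $[0,1]$ proves the claim. ∎

## References

[1] M. H. H. Schoot Uiterkamp, M. E. T. Gerards, J. L. Hurink. ODDO: Online Duality-Driven Optimization. arXiv:2008.09838, 2020.

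[2] M. E. T. Gerards, J. L. Hurink. Robust peak-shaving for a neighborhood with electric vehicles. *Energies* 9(8):594, 2016.

[3] L. An, A. A. Li, B. Moseley, G. Visotsky. Best of many in both worlds: Online resource allocation with predictions under unknown arrival model. arXiv:2402.13530, 2024.

[4] C. Coester, A. Tudose, A. Turoczy. Learning-augmented online minimization with dual predictions. *ICML*, 2026. arXiv:2606.05380.

[5] Y. Lin, Y. Hu, G. Qu, T. Li, A. Wierman. Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity. *NeurIPS*, 2022. arXiv:2210.12312.

[6] H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.

[7] T. Oki, S. Sakaue. Faster discrete convex function minimization with predictions: The M-convex case. arXiv:2306.05865, 2023.

[8] R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.

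[9] W. Cook, A. M. H. Gerards, A. Schrijver, É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming* 34, 1986.

[10] F. Ekbatani, B. Natura, L. A. Végh. Circuit imbalance measures and linear programming. In *Surveys in Combinatorics*, 2022.

[11] F. Facchinei, A. Fischer, C. Kanzow. On the accurate identification of active constraints. *SIAM Journal on Optimization* 9, 1998.

[12] A. R. Karlin, M. S. Manasse, L. Rudolph, D. D. Sleator. Competitive snoopy caching. *Algorithmica* 3, 1988.

[13] M. Chrobak, C. Kenyon-Mathieu. Competitiveness via doubling. *SIGACT News* 37(4), 2006.

[14] S. Fujishige. *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.

[15] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[16] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
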